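\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\wcal}{\mathcal{W}}
\newcommand{\hcal}{\mathcal{H}}
\newcommand{\ebb}{\mathbb{E}}
\newcommand{\bp}{\tilde{\phi}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{An Elementary Generalization Analysis of Vector-valued Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized learning with vector-valued functions admits a fast rate in the sample size $n$ and a logarithmic dependency on the output dimension $c$. Wu, Ledent, Lei and Kloft proved this through a risk bound that holds uniformly over the hypothesis space. In this paper, we give a short, self-contained proof of their theorem for general strongly convex regularizers. We approximate a model by repeatedly adding a half-space constraint and minimizing the population objective again. Strong convexity limits the number of constraints, and one union bound then treats all models at once. The only concentration inequalities needed are those of Hoeffding and Chebyshev. As a byproduct, the constants become explicit and the factor $\log^2(nc)$ in the uniform bound improves to $\sqrt{\log n\,\log(nc)}$.
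\end{abstract}

\section{Introduction}

In multi-class classification (MCC) and multi-label classification (MLC), a predictor returns one score for each of $c$ labels. Since $c$ can be as large as the sample size $n$, a useful generalization bound must grow slowly with it. The main theorem of \citet[Theorem 2]{wu2021} provides such a bound for convex losses that are Lipschitz continuous with respect to (w.r.t.) the infinity norm. Let $F$ and $F_S$ be the population and empirical objectives with a $\sigma$-strongly convex regularizer, and let $\bw^*$ and $\bw_S$ be their minimizers. The theorem states that, with probability at least $1-\delta$, \emph{every} model $\bw$ satisfies
\begin{equation}\label{wu-a}
F(\bw)-F(\bw^*)\le\max\Big\{F_S(\bw)-F_S(\bw^*),\frac1{n\sigma}\Big\}
+\widetilde O\bigg(\sqrt{\frac{(F(\bw)-F(\bw^*))(\log(1/\delta)+B)}{n\sigma}}\bigg),
\end{equation}
where $B$ bounds the features. For regularized risk minimization (RRM), it gives
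\begin{equation}\label{wu-b}
F(\bw_S)-F(\bw^*)=\widetilde O\Big(\frac{\log(1/\delta)+B}{n\sigma}\Big).
\end{equation}

The existing proof has three layers. First, the hypothesis space is peeled into shells, each treated by McDiarmid's inequality and symmetrization. Second, the Rademacher complexity of the loss class is reduced to that of a linear class. This step quotes a theorem of \citet{lei2019}, which rests on Dudley's entropy integral, a combinatorial bound on covering numbers by the fat-shattering dimension, and a bound on that dimension by the worst-case Rademacher complexity. Third, the linear class is handled by the duality between strong convexity and smoothness \citep{kakade2012}.

In this paper, we give a direct argument. We make the following contributions.

1. We prove \eqref{wu-a} and \eqref{wu-b} under the original assumptions. One elementary cutting lemma (Lemma \ref{lem:cut}) replaces the fat-shattering dimension, the combinatorial covering bound, the worst-case Rademacher complexity and Fenchel duality.

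2. The lemma gives shorter descriptions to models of smaller excess risk. A single weighted union bound therefore yields a bound that is already localized and already holds with high probability. Neither peeling nor McDiarmid's inequality is needed.

3. The result is stronger. It is two-sided, has explicit constants, and has smaller logarithmic factors.

\section{Related Work}

We discuss the earlier proof techniques and the origins of our own.

The passage from Rademacher complexity to covering numbers, then to the fat-shattering dimension and back, comes from \citet{srebro2010}. It was applied to $\ell_\infty$-Lipschitz losses by \citet{lei2019} and \citet{foster2019}. The peeling argument for strongly convex objectives comes from \citet{sridharan2008}, who studied scalar predictions.

The closest precedent for our approach is \citet{zhang2002}. He obtained $\ell_\infty$ covering numbers of linear classes under $p$-norm and entropy constraints by discretizing the predictions and applying mistake bounds of online algorithms. \citet{mustafa2021} combined his bound with Dudley's integral for structured prediction. Adding McDiarmid's inequality and peeling gives the shortest route to \eqref{wu-a} that we can assemble from the literature, for the regularizers that Zhang's bounds cover. We share his idea of describing a model by a short list of corrections. Our corrections need no online algorithm or discretized predictions, apply to any strongly convex objective, and reach all accuracies in one run.

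Several other ideas are borrowed. Adding a violated constraint and solving again is the progress argument behind core-sets \citep{badoiu2003} and cutting-plane training \citep{tsochantaridis2005}. Weighting hypotheses by description length is the Occam argument \citep{blumer1987}, and the ghost sample is due to \citet{vapnik1971}. Our telescoping sum over accuracies is a form of chaining \citep{dudley1967}. That uniform convexity can save the square root of a logarithm in such a sum is known from Talagrand's ellipsoid theorem; see \citet{vanhandel2018}.

Algorithmic stability offers another route to \eqref{wu-b}. For objectives that are Lipschitz and strongly convex in a Hilbert norm, \citet{klochkov2021} obtained the rate $\log n\log(1/\delta)/(n\sigma)$, and \citet{nguyen2026} removed the factor $\log n$. For the exact minimizer in that setting, the latter bound is sharper than ours. These results do not give the uniform inequality \eqref{wu-a}. In particular, for an arbitrary approximate minimizer they involve the square root of the optimization error, while \eqref{wu-a} is linear in it.

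\section{Problem Formulation and Results}

\subsection{Problem formulation}

We work in the setting of \citet{wu2021}. The sample $S=(z_1,\dots,z_n)$ consists of independent copies $z_i=(x_i,y_i)$ of a random example $Z$. A Mercer kernel gives a separable Hilbert space $\hcal_K$ and a feature map $\phi$ with $\sup_x\|\phi(x)\|_2\le\kappa$. A model is an element $\bw=(\bw_1,\dots,\bw_c)$ of $\wcal=\hcal_K^c$. For $j\in[c]=\{1,\dots,c\}$, its $j$-th score is
\[
h_j^{\bw}(x)=\langle\bw_j,\phi(x)\rangle=\langle\bw,\bp_j(x)\rangle,
\]
where $\bp_j(x)\in\wcal$ has $\phi(x)$ in position $j$ and zeros elsewhere. For a nonnegative integrable loss $\ell$ and a nonnegative regularizer $r$, let
\[
F(\bw)=\ebb\,\ell(\bw;Z)+r(\bw),\qquad F_S(\bw)=\frac1n\sum_{i=1}^n\ell(\bw;z_i)+r(\bw).
\]

\begin{assumption}[Lipschitz continuity]\label{ass:lip}
There is $L>0$ such that, for all $\bw,\bw'$ and $z=(x,y)$,
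\[
|\ell(\bw;z)-\ell(\bw';z)|\le L\|h^{\bw}(x)-h^{\bw'}(x)\|_\infty .
\]
\end{assumption}

\begin{assumption}[Convexity]\label{ass:convex}
The loss is convex in $\bw$. There are $\sigma>0$ and a norm with $\|\bw\|\ge\max_j\|\bw_j\|_2$ such that, for all $\bw,\bw'$ and a subgradient $r'(\bw')$,
\[
r(\bw)\ge r(\bw')+\langle\bw-\bw',r'(\bw')\rangle+\frac\sigma2\|\bw-\bw'\|^2 .
\]
\end{assumption}

Let $B=\sup_{x,j}\|\bp_j(x)\|_*$, where $\|\cdot\|_*$ is the dual norm. This is the quantity $\widetilde B$ of \citet{wu2021}, and $B\le\kappa$. We assume $B>0$, since otherwise the loss does not depend on $\bw$. We write
\[
\Delta(\bw)=F(\bw)-F(\bw^*),\quad \Delta_S(\bw)=F_S(\bw)-F_S(\bw^*),\quad s(\bw;z)=\ell(\bw;z)-\ell(\bw^*;z).
\]

\subsection{Main Results}

Fix any $\rho>0$, which plays the role of $1/(n\sigma)$ in \eqref{wu-a}. Our bounds are stated with the non-random quantities
\[
R(\bw)=B\sqrt{\frac{2\max\{\Delta(\bw),\rho\}}{\sigma}},\qquad t(\bw)=\sqrt{\frac{n\max\{\Delta(\bw),\rho\}}{\rho}},
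\]
and the logarithmic factor
\[
\Gamma(t,\delta)=\sqrt{\log_2(2t)\log(8nct)}+\sqrt{\log(8/\delta)} .
\]
The first result concerns the process
\[
X_S(\bw)=\frac1n\sum_{i=1}^n\epsilon_i\,s(\bw;z_i),
\]
where $\epsilon_1,\dots,\epsilon_n$ are independent uniform signs. It is proved in Appendix \ref{sec:proof-rad}.

\begin{theorem}[Rademacher process bound]\label{thm:rad}
Suppose Assumptions \ref{ass:lip} and \ref{ass:convex} are satisfied. Fix $S$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over the signs,
\[
|X_S(\bw)|\le\frac{9LR(\bw)}{\sqrt n}\,\Gamma\big(t(\bw),\delta\big)\qquad\text{for all }\bw\in\wcal .
\]
\end{theorem}

\begin{remark}
Take $\rho=\Lambda$ and integrate over $\delta$. The empirical Rademacher complexity of the loss class $\{\ell(\bw;\cdot):\Delta(\bw)\le\Lambda\}$ is then at most
\[
9LB\sqrt{\frac{2\Lambda}{n\sigma}}\Big(\sqrt{\log_2(2\sqrt n)\log(8n^{3/2}c)}+2\Big).
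\]
This sharpens Theorem 1 of \citet{wu2021}, where the last factor is of order $\log^2(nc)$.
\end{remark}

The second result is the main theorem in explicit form. It is proved in Appendix \ref{sec:proof-main}.

\begin{theorem}[Regularized risk bound]\label{thm:main}
Suppose Assumptions \ref{ass:lip} and \ref{ass:convex} are satisfied, and fix $\delta\in(0,1)$. With probability at least $1-\delta$,
\begin{equation}\label{main-a}
|\Delta(\bw)-\Delta_S(\bw)|\le27LB\sqrt{\frac{\max\{\Delta(\bw),\rho\}}{n\sigma}}\;\Gamma\big(t(\bw),\delta/4\big)\qquad\text{for all }\bw\in\wcal .
\end{equation}
For any fixed $\eta\ge0$, with probability at least $1-\delta$, every $\bw$ with $\Delta_S(\bw)\le\eta$ satisfies
\begin{equation}\label{main-b}
\Delta(\bw)\le2\eta+\frac{27^2L^2B^2}{n\sigma}\,\Gamma(n,\delta/4)^2 .
\end{equation}
In particular, \eqref{main-b} holds for $\bw_S$ with $\eta=0$.
\end{theorem}

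\begin{remark}[Recovering the original statement]
Take $\rho=1/(n\sigma)$. If $\Delta(\bw)\le\rho$, then \eqref{wu-a} is trivial. Otherwise it follows from \eqref{main-a}, because $B\le\kappa$ gives $B^2\Gamma^2=\widetilde O(B+\log(1/\delta))$. In the same way, \eqref{main-b} gives \eqref{wu-b}. As in the proof of \citet{wu2021}, $\widetilde O$ hides $L$, $\kappa$ and logarithms of $n$, $c$ and, in \eqref{wu-a}, of $\Delta(\bw)/\rho$.
\end{remark}

\begin{remark}[The hidden logarithms]
The explicit inequality in the appendix of \citet{wu2021} is also implied, even for extremely large $\Delta(\bw)$. Apply \eqref{main-a} with $(2^q\rho,2^{-q-1}\delta)$ in place of $(\rho,\delta)$ for all integers $q\ge0$. For each $\bw$, use the least $q$ with $\Delta(\bw)\le2^q\rho$. Then $2^q\le M:=\max\{1,2\Delta(\bw)/\rho\}$. Hence, with probability at least $1-\delta$, all $\bw$ satisfy
\[
|\Delta(\bw)-\Delta_S(\bw)|\le27LB\sqrt{\frac{M\rho}{n\sigma}}\Big(\sqrt{\log_2(2\sqrt n)\log(8n^{3/2}c)}+\sqrt{\log(64M/\delta)}\Big).
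\]
Their inequality has this form, with $\log^2(nc)$ as the first term in the bracket and with $\kappa$ instead of $B$ multiplying the second. Table \ref{tab:compare} compares the proofs.
\end{remark}

\begin{table}[htbp]
\centering\small
\caption{Routes to the uniform bound \eqref{wu-a}. All three also use symmetrization.\label{tab:compare}}
\begin{tabular}{|p{2.9cm}|p{4.6cm}|p{4.1cm}|c|}
\hline
Route & Approximation step & Probabilistic step & Log factor\\\hline
\citet{wu2021} & Fenchel duality, worst-case Rademacher complexity, fat-shattering, covering numbers & entropy integral, McDiarmid, peeling & $\log^2(nc)$\\\hline
Via \citet{zhang2002}, specific regularizers & discretization, online mistake bounds, covering numbers & entropy integral, McDiarmid, peeling & $\log n\sqrt{\log(nc)}$\\\hline
This work & Lemma \ref{lem:cut} & Hoeffding, one union bound, one telescoping sum & $\sqrt{\log n\log(nc)}$\\\hline
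\end{tabular}
\end{table}

\section{Applications}

We specialize Theorem \ref{thm:main} to the Frobenius regularizer $r(\bw)=\frac\sigma2\sum_j\|\bw_j\|_2^2$.

\begin{example}[MCC and MLC]
Assumption \ref{ass:lip} holds with $L$ independent of $c$ for the multi-class SVM, multinomial logistic regression and the top-$k$ SVM \citep{lei2019}, and for the subset and ranking losses \citep{wu2021}. For each of these convex losses, with probability at least $1-\delta$,
\[
F(\bw_S)-F(\bw^*)=O\Big(\frac{L^2\kappa^2\big(\log(2n)\log(2nc)+\log(1/\delta)\big)}{n\sigma}\Big).
\]
\end{example}

\begin{example}[Stochastic gradient descent]
For these losses, $T$ steps of stochastic gradient descent reach an optimization error $\eta=O(\log T\log(1/\delta)/(T\sigma))$ with probability at least $1-\delta$ \citep{harvey2019,wu2021}. Inserting this $\eta$ into \eqref{main-b} recovers the excess risk $\widetilde O\big(\log(1/\delta)/(\min\{n,T\}\sigma)\big)$ of \citet[Theorem 3]{wu2021}.
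\end{example}

\section{Conclusion}

We have proved the uniform fast-rate bound for regularized vector-valued learning from one observation: a cut that moves the minimizer of a strongly convex function must raise its value. The output dimension enters only through the number of directions in which one can cut. Convexity of the loss is used only to make $F$ strongly convex. It would be interesting to know whether it can also remove the remaining dependency on $\log n$.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:rad}}\label{sec:proof-rad}

We use strong convexity through one standard fact. By our assumptions, $F$ is lower semicontinuous and $\sigma$-strongly convex w.r.t.\ $\|\cdot\|$, and this norm is at least $c^{-1/2}$ times the Hilbert norm of $\wcal$. So $F$ has a unique minimizer $\bv$ on each nonempty closed convex set $C$, and
\begin{equation}\label{growth}
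F(\bw)-F(\bv)\ge\frac\sigma2\|\bw-\bv\|^2\qquad\text{for all }\bw\in C .
\end{equation}
Indeed, $0\le F(\bv+\theta(\bw-\bv))-F(\bv)\le\theta(F(\bw)-F(\bv))-\frac\sigma2\theta(1-\theta)\|\bw-\bv\|^2$ for $\theta\in(0,1)$. Divide by $\theta$ and let $\theta\to0$.

Fix $S$ and define
\[
A=\{\pm\bp_j(x_i):i\in[n],\,j\in[c]\},\qquad d(\bw,\bw')=\max_{\ba\in A}\langle\ba,\bw-\bw'\rangle,\qquad \gamma_k=2^kB\sqrt{\frac{2\rho}{n\sigma}} .
\]
Then $|A|\le2nc$, and $d$ is a pseudometric with $d(\bw,\bw')\le B\|\bw-\bw'\|$. Each $\ell(\cdot\,;z_i)$ is $L$-Lipschitz continuous w.r.t.\ $d$.

A \emph{cut} is a pair $(\ba,k)$, where $\ba\in A$ and the integer $k\ge0$ is its \emph{level}. To a finite list $u$ of cuts we attach a closed convex set $C(u)$ and the minimizer $\bv(u)$ of $F$ on it. The empty list has $C(\emptyset)=\wcal$ and $\bv(\emptyset)=\bw^*$. Appending $(\ba,k)$ to $u$ gives a list $u'$ with
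\[
C(u')=\{\bw\in C(u):\langle\ba,\bw-\bv(u)\rangle\ge\gamma_k\}.
\]
We consider only lists whose sets are nonempty, and we write $|u|$ for the length of $u$. The countably many points $\bv(u)$ do not depend on the signs $\epsilon_i$. The next lemma shows that they approximate every model.

\begin{lemma}[Cutting lemma]\label{lem:cut}
Let $\bw\in\wcal$, let $R=R(\bw)$, and let $m\ge0$ be the largest integer with $\gamma_m\le R$. There are lists $\emptyset=u_{m+1},u_m,\dots,u_0$ of cuts of level at most $m$, each extending the one before, such that
\[
d(\bw,\bv(u_k))<\gamma_k\quad(0\le k\le m+1)\qquad\text{and}\qquad\sum_{k=0}^m\gamma_k^2|u_k|\le\frac43R^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{growth}, $d(\bw,\bw^*)\le R<\gamma_{m+1}$. Start with $u=\emptyset$ and do the following for $k=m,\dots,0$:
\begin{quote}
While some $\ba\in A$ has $\langle\ba,\bw-\bv(u)\rangle\ge\gamma_k$, append $(\ba,k)$ to $u$. Then set $u_k=u$.
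\end{quote}
Every cut keeps $\bw$ in $C(u)$, so $F(\bv(u))\le F(\bw)$ throughout. After a cut $(\ba,k)$, the new minimizer $\bv(u')$ lies in $C(u)$ and satisfies
\[
\gamma_k\le\langle\ba,\bv(u')-\bv(u)\rangle\le B\|\bv(u')-\bv(u)\| .
\]
By \eqref{growth}, the cut raises the minimum of $F$ by at least $\sigma\gamma_k^2/(2B^2)$. The total rise is at most $\Delta(\bw)\le\sigma R^2/(2B^2)$, so the sum of $\gamma_k^2$ over all cuts made is at most $R^2$. In particular each loop stops, and then $d(\bw,\bv(u_k))<\gamma_k$. Finally, a cut of level $l$ belongs to $u_k$ only for $k\le l$. It therefore contributes $\sum_{k=0}^l\gamma_k^2\le\frac43\gamma_l^2$ to the stated sum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rad}]
Give the cut $(\ba,k)$ the weight $2^{-k}/(8nc)$, and let $\pi(u)$ be the product of the weights in $u$. The weights of all cuts add up to at most $1/2$, so $\sum_u\pi(u)\le2$. For fixed $\bv,\bv'$ and $\xi>0$, Hoeffding's inequality gives
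\[
\Pr\Big\{|X_S(\bv)-X_S(\bv')|>L\,d(\bv,\bv')\sqrt{2\xi/n}\Big\}\le2e^{-\xi}.
\]
By a union bound, with probability at least $1-\sum_{u,u'}\delta\pi(u)\pi(u')/4\ge1-\delta$, all pairs of lists satisfy
\begin{equation}\label{event}
|X_S(\bv(u))-X_S(\bv(u'))|\le L\,d(\bv(u),\bv(u'))\sqrt{\frac2n\log\frac{8}{\delta\,\pi(u)\pi(u')}} .
\end{equation}

Assume \eqref{event} and take any $\bw$. Let $R$, $m$ and $u_k$ be as in Lemma \ref{lem:cut}, and put $\bv_k=\bv(u_k)$ and $t=t(\bw)=R/\gamma_0$. Since $2^m\le t$, each cut in these lists has weight at least $1/(8nct)$. Thus $\pi(u_k)\pi(u_{k+1})\ge(8nct)^{-2|u_k|}$. Also $d(\bv_k,\bv_{k+1})\le3\gamma_k$ and $X_S(\bv_{m+1})=X_S(\bw^*)=0$. It follows that
\begin{align*}
|X_S(\bw)|&\le|X_S(\bw)-X_S(\bv_0)|+\sum_{k=0}^m|X_S(\bv_k)-X_S(\bv_{k+1})|\\
&\le L\gamma_0+\frac{3L}{\sqrt n}\sum_{k=0}^m\gamma_k\Big(2\sqrt{|u_k|\log(8nct)}+\sqrt{2\log(8/\delta)}\Big).
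\end{align*}
We have $\gamma_0\le R/\sqrt n$ and $\sum_{k=0}^m\gamma_k\le2R$. Lemma \ref{lem:cut} and the Cauchy--Schwarz inequality give $\sum_{k=0}^m\gamma_k\sqrt{|u_k|}\le2R\sqrt{(m+1)/3}$. Therefore
\[
|X_S(\bw)|\le\frac{LR}{\sqrt n}\Big(1+4\sqrt3\sqrt{(m+1)\log(8nct)}+6\sqrt2\sqrt{\log(8/\delta)}\Big)\le\frac{9LR}{\sqrt n}\,\Gamma(t,\delta),
\]
where the last step uses $1\le m+1\le\log_2(2t)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof-main}

We pass from signs to samples with a ghost sample. The events below ask for a strict inequality between continuous functions of $\bw$. They can therefore be tested on a countable dense subset of $\wcal$, and are measurable.

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Assumption \ref{ass:lip} and \eqref{growth}, all $\bw$ and $z$ satisfy
\begin{equation}\label{envelope}
|s(\bw;z)|\le LB\|\bw-\bw^*\|\le LB\sqrt{2\Delta(\bw)/\sigma}\le LR(\bw).
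\end{equation}
Let $b(\bw)=LR(\bw)\Gamma(t(\bw),\delta/4)/\sqrt n$. Call $S$ \emph{bad} if $|\Delta(\bw)-\Delta_S(\bw)|>19b(\bw)$ for some $\bw$. Fix a bad $S$ and such a $\bw$, and draw an independent sample $S'=(z_1',\dots,z_n')$. Then $\Delta_{S'}(\bw)$ has mean $\Delta(\bw)$. By \eqref{envelope}, its variance is at most $L^2R(\bw)^2/n\le b(\bw)^2/2$. By Chebyshev's inequality, it lies within $b(\bw)$ of its mean with probability at least $1/2$. Hence
\[
\tfrac12\Pr\{S\text{ is bad}\}\le\Pr\big\{\exists\,\bw:|\Delta_{S'}(\bw)-\Delta_S(\bw)|>18b(\bw)\big\}.
\]
Now $\Delta_{S'}(\bw)-\Delta_S(\bw)=\frac1n\sum_i\big(s(\bw;z_i')-s(\bw;z_i)\big)$. Exchanging $z_i$ and $z_i'$ whenever $\epsilon_i=-1$ shows that this process has the same law as $X_{S'}-X_S$. The right-hand side above is thus at most $2\Pr\{\exists\,\bw:|X_S(\bw)|>9b(\bw)\}$, which is at most $\delta/2$ by Theorem \ref{thm:rad}. So $S$ is bad with probability at most $\delta$. Since $19\sqrt2<27$, this proves \eqref{main-a}.

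For \eqref{main-b}, apply \eqref{main-a} with $\rho=2\eta+8L^2B^2/(n\sigma)$, and let $\Delta_S(\bw)\le\eta$. We use twice that $x\le\eta+\sqrt{xQ}$ implies $x\le2\eta+Q$. By \eqref{envelope},
\[
\Delta(\bw)\le\eta+2\sup_z|s(\bw;z)|\le\eta+\sqrt{8L^2B^2\Delta(\bw)/\sigma}.
\]
So $\Delta(\bw)\le n\rho$, and hence $t(\bw)\le n$. If $\Delta(\bw)\le\rho$, then \eqref{main-b} is immediate. Otherwise \eqref{main-a} gives
\[
\Delta(\bw)\le\eta+27LB\,\Gamma(n,\delta/4)\sqrt{\Delta(\bw)/(n\sigma)},
\]
which implies \eqref{main-b}. The last claim follows from $\Delta_S(\bw_S)\le0$.
\end{proof}

\end{document}
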